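# The Minimax Regret of a Local Lipschitz Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally adaptive online algorithms profit from comparators that are steep only on a small part of the instance space. Their guarantees weaken when that part is fragmented, or when the instances gather in it. We ask what a local Lipschitz profile is worth in the worst case, when all we know is how much volume each slope may occupy. In dimension $d\ge3$ we determine the minimax regret of every profile up to constants. It equals the regret of a Lipschitz class whose constant is the Lorentz $L^{d,1}$ norm of the profile. Thus the regret grows either like $T^{1-1/d}$ or linearly, and no other rate occurs. In the plane we find a sharp formula involving two different norms. On the line, a square-Dini integral determines the regret for absolute loss up to a factor $\sqrt{\log^*T}$, which cannot be removed. Finally, we show that adapting to all learnable profiles at once is impossible. For absolute loss and $d\ge3$, the price of adapting to profiles of bounded norm with slopes at most $L$ is an additive term of order $\sqrt{T\ln\ln L}$.

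## 1 Introduction

We study online prediction against nonparametric classes. In round $t=1,\dots,T$ the learner is shown an instance $x_t\in\mathcal X=[0,1]^d$, predicts $\hat y_t\in[0,1]$, and is then told the label $y_t$. We treat the square loss $\ell_t(\hat y)=\frac12(y_t-\hat y)^2$ with $y_t\in[0,1]$, and the absolute loss $\ell_t(\hat y)=|y_t-\hat y|$ with $y_t\in\{0,1\}$. The regret against $f:\mathcal X\to[0,1]$ is

$$R_T(f)=\sum_{t=1}^T\Big(\ell_t(\hat y_t)-\ell_t\big(f(x_t)\big)\Big).$$

For $d\ge3$, the optimal regret against $L$-Lipschitz functions is of order $LT^{1-1/d}$ [1, 2]. A single constant describes poorly a function that is flat in most places. Kuzborskij and Cesa-Bianchi [3] therefore introduced *local Lipschitz profiles*, which divide the space into regions with constants $L_1<\dots<L_D$. Their bound for square loss contains the sum $\sum_k(L_kT_k)^{d/(d+1)}$, where $T_k$ counts the instances in regions with constant $L_k$. Liautaud, Gaillard, and Wintenberger [4] obtained local bounds with the optimal exponent, at a cost that grows with the number of regions.

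Suppose now that we know only how much *volume* each slope may occupy. The steep set can be scattered in any way, and every instance may fall in it. Is such a profile still useful, and what takes the place of $L$?

We describe a profile by a nonincreasing function $\phi$: the slope of $f$ may exceed $\phi(s)$ only on a set of volume at most $s$. Let $V_T(\phi)$ be the minimax regret against these functions.

**Three or more dimensions.** Our first result is that, for both losses, every profile, and every horizon,

$$V_T(\phi)\asymp\min\big\{T,\ \|\phi\|_{d,1}\,T^{1-1/d}\big\},\qquad \|\phi\|_{d,1}=\int_0^1\phi(r^d)\,dr. \tag{1}$$

The hidden constants depend only on $d$. To compare with [3], take $L_k=2^k$ and allow slopes above $L_{k-1}$ on volume $v_k$. The effective Lipschitz constant in (1) is then of order $1+\sum_kL_kv_k^{1/d}$.

The best earlier bounds that apply to these classes come from Besov spaces [5]. They give $C_p\|\phi\|_p\,T^{1-1/d}$ for $p>d$, and $\|\phi\|_p$ can be infinite while $\|\phi\|_{d,1}$ is finite. For example, $\phi(s)\asymp s^{-1/d}\ln^{-\gamma}(e/s)$ lies in no $L^p$ with $p>d$. By (1), its regret is of order $T^{1-1/d}$ if $\gamma>1$ and linear if $\gamma\le1$. This profile lies in $L^d$ as soon as $\gamma>1/d$, so one cannot simply set $p=d$.

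We also extend (1) to instances confined to a set of metric dimension $m>2$. For $\phi(s)=s^{-1/p}$ with $p>d$, the regret becomes $T^{1-\frac1m+\frac{d-m}{mp}}$. Low dimension helps less than it does for Lipschitz functions, because a thin set fits entirely inside the steep region.

**The plane.** When $d=2$ and $T\ge\|\phi\|_2^4$, we prove that

$$V_T(\phi)\asymp\min\big\{T,\ \|\phi\|_{2,1}\sqrt T+\|\phi\|_2\sqrt{T\ln T}\big\}. \tag{2}$$

One norm decides whether the profile is learnable, and a smaller one gives the order of the leading coefficient. The bound of [5] is $C_p\|\phi\|_p\sqrt T\ln T$ for $p>2$.

**The line.** Let $\omega(s)=\int_0^s\phi$ and assume $\omega(1)\le2$. For absolute loss, the regret is at least of order

$$\Big(T\int_{2^{-T}}^1\omega(s)^2\,\frac{ds}{s}\Big)^{1/2} \tag{3}$$

and exceeds this by at most a factor of order $\sqrt{\log^*T}$, where $\log^*$ is the iterated logarithm. Some profiles attain the extra factor. Intermediate exponents now occur: $\omega(s)\asymp\ln^{-\alpha}(e/s)$ with $0<\alpha<\frac12$ gives the exponent $1-\alpha$.

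**Unknown profiles.** For $d\ge3$, all profiles with $\|\phi\|_{d,1}\le3$ have regret $O(T^{1-1/d})$ with the same constant. Nevertheless, no algorithm has sublinear regret uniformly over them. If slopes are also capped at $L$, the minimax regret for absolute loss is of order

$$\min\big\{T,\ T^{1-1/d}+\sqrt{T\ln\ln L}\big\}, \tag{4}$$

and an efficient algorithm attains it. Adaptation thus costs only a constant factor until $L$ is doubly exponential in $T^{1-2/d}$.

**Intuition about the proof.** The adversary can divide the volume allowed for each slope among $T$ small cones, placing the steepest slopes at the tips. Each cone then has height about $\|\phi\|_{d,1}T^{-1/d}$ and can follow one random label. For $d\ge3$, gradient descent on a sufficiently deep tree matches this bound.

In the plane we learn $\nabla f(z)$ directly, with one local learner at each point $z$. Its regret depends on $\sum_t|z-x_t|^{-2}$. A single level set of this sum can be larger than usual by a factor $\ln T$. The key fact is that all level sets *together* share one such factor, and dividing it among the slopes produces the $L^2$ norm in (2).

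On the line, the adversary's main tool is binary search for the position of a steep ramp. Searches for different slopes compete for time, which explains the square in (3). They can share rounds by nesting, but only to depth about $\log^*T$.

The proofs are collected in the appendices.

## 2 Definitions

We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure, and assume $T\ge2$.

**Definition 1 (Profiles and admissible functions).** A *profile* is a nonincreasing function $\phi:(0,1]\to[1,\infty)$. The class $\mathcal F_\phi$ consists of the Lipschitz functions $f:\mathcal X\to[0,1]$, with any Lipschitz constant, such that

$$\operatorname{vol}\{z:|\nabla f(z)|>\phi(s)\}\le s\qquad\text{for all }s\in(0,1].$$

Equivalently, the decreasing rearrangement of $|\nabla f|$ is at most $\phi$. Hence, for every measurable $A\subseteq\mathcal X$ and $p\ge1$,

$$\int_A|\nabla f|^p\le\int_0^{\operatorname{vol}A}\phi^p. \tag{5}$$

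**Definition 2 (Metric dimension).** A set $\mathcal Z\subseteq\mathcal X$ has *dimension* $m>0$ if there are $c_{\mathcal Z},C_{\mathcal Z}>0$ such that, for all $0<r\le1$, its largest $r$-separated subset has between $c_{\mathcal Z}r^{-m}$ and $C_{\mathcal Z}r^{-m}$ points. The associated *effective Lipschitz constant* is

$$\bar L=\int_0^1\phi\big(T^{1-d/m}r^d\big)\,dr.$$

We always have $\bar L\ge\|\phi\|_{d,1}\ge1$, and $\bar L=\|\phi\|_{d,1}$ when $m=d$.

The minimax regret $V_T(\phi,\mathcal Z)$ is the infimum, over possibly randomized algorithms, of the supremum of $\mathbb E R_T(f)$ over $f\in\mathcal F_\phi$ and all sequences with instances in $\mathcal Z$. We put $V_T(\phi)=V_T(\phi,\mathcal X)$. The symbols $\lesssim,\gtrsim,\asymp$ and $c,C$ refer to positive constants depending only on $d,m,c_{\mathcal Z},C_{\mathcal Z}$.

**Dyadic trees.** Level $k\ge0$ of the dyadic tree partitions $\mathcal X$ into cubes of side $2^{-k}$. We write $Q_k(x)$ for the level-$k$ cube containing $x$, $\hat Q$ for the parent of $Q$, and $f_Q$ for the mean of $f$ on $Q$.

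## 3 Related work

Hazan and Megiddo [6] competed with Lipschitz functions using a net of local learners. Rakhlin and Sridharan [1] identified minimax exponents through sequential entropy, and chaining algorithms attaining them were given in [7, 2]. The local bounds of [3, 4] refer to a pruning of a tree. A profile in our sense fixes neither the number nor the shape of the regions.

Comparators with unbounded derivatives were studied by Vovk [8], by Zadorozhnyi et al. [9], and by Liautaud et al. [5]. The last paper is the closest to ours. It covers Besov spaces with smoothness strictly above $d/p$, which for first derivatives means $p>d$. Our classes reach the boundary of learnability, where the known-profile and unknown-profile problems separate. In statistical learning, local slopes have been averaged under the data distribution [10, 11]. Here volume has no relation to where the instances fall.

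The space $L^{d,1}$ is classical in analysis. It is the sharp integrability condition on $\nabla f$ for continuity and boundedness of $f$ [12, 13], and our cones are the usual radial extremal functions. The factor $\sqrt{\ln T}$ in the plane comes from the matching theorem of Ajtai, Komlós, and Tusnády [14], which we use in the lower bound. Our planar algorithm is an online relative of the flow approach to matching [15].

Several other tools are borrowed. Algorithm 1 is a chaining tree as in [4], with a different depth and tuning. Algorithm 3 combines coin betting [16] with the separation of scale and direction from [17]. Potentials of the kind used in Lemma 3 go back to [18]. Lemma 6 uses shifted grids [19] and heavy paths [20]. Binary search in blocks is due to [21].

## 4 Description of the algorithms

Each algorithm forms a real number $p_t$ and predicts its projection $\hat y_t=\operatorname{clip}(p_t)$ onto $[0,1]$. The function $p\mapsto\ell_t(\operatorname{clip}p)+|p-\operatorname{clip}p|$ is convex and 1-Lipschitz. Let $g_t\in[-1,1]$ be a subgradient of it at $p_t$. Then

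$$R_T(f)\le\sum_{t=1}^Tg_t\big(p_t-f(x_t)\big). \tag{6}$$

For $d\ge3$ we tune the dyadic tree using

$$B_k(N)=2^{k(d/2-1)}\Big(\int_0^{N2^{-kd}}\phi^2\Big)^{1/2},\qquad N_k=\min\{T,2^{km}\}.$$

> **Algorithm 1: Gradient descent on the tree**
>
> *Input:* $T$, $m$, and a profile with $\|\phi\|_{d,1}<\infty$.
>
> Choose $D$ with $\sum_{k>D}B_k(1)\le1/T$, which Lemma 5 shows is possible. Give each cube the weight $w_Q=0$. In round $t$:
> 1. Set $p_t=\sum_{k=0}^Dw_{Q_k(x_t)}$, predict, and compute $g_t$.
> 2. For each $k\le D$, subtract $g_tB_k(N_k)/\sqrt T$ from $w_{Q_k(x_t)}$.

In the plane we use an integral in place of the tree. For $z\ne x$, let $R(x,z)\le\sqrt2$ be the length of the part of the ray from $x$ through $z$ that lies in $\mathcal X$. Integrating $f(x)-f(\cdot)$ in polar coordinates around $x$ gives, for every Lipschitz $f$ and every $x$,

$$f(x)=f_{\mathcal X}+\int_{\mathcal X}\langle\nabla f(z),K_x(z)\rangle\,dz,\qquad K_x(z)=\frac{R(x,z)^2-|x-z|^2}{2}\cdot\frac{x-z}{|x-z|^2}. \tag{7}$$

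Note that $|K_x(z)|\le1/|x-z|$. Define

$$\kappa_t(z)=\frac1{|x_t-z|},\qquad S_t(z)^2=\sum_{s\le t}\kappa_s(z)^2.$$

Round $t$ belongs to *epoch* $j\ge0$ at $z$ if $2^{j-1}<S_t(z)\le2^j$. This is known before predicting. We ignore the finitely many $z$ that are themselves instances.

For $k\ge1$ put $L_k=\phi(4^{-k})$ and $b_k=2^{-k}L_k$. By monotonicity, $\|b\|_1\asymp\|\phi\|_{2,1}$ and $\|b\|_2\asymp\|\phi\|_2$. The tuning is

$$\gamma_k=\max\Big\{1,\frac{b_k\sqrt{\ln T}}{\|b\|_2}\Big\},\qquad j_k=\big\lceil\log_2(2^k\gamma_k\sqrt T)\big\rceil,\qquad a_j=\sup_{k\ge1}L_k\min\{1,4^{j-j_k}\}.$$

> **Algorithm 2: Learning the gradient in the plane**
>
> *Input:* $T$ and a profile with $\|\phi\|_{2,1}<\infty$.
>
> Set $w^0=0$, and place two scalar learners at each $z\in\mathcal X$. In round $t$:
> 1. At each $z$ where a new epoch $j$ begins, restart both learners as in Lemma 3 with parameters $(j,a_j)$.
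> 2. Give them $\kappa_t(z)$ and collect their outputs in $w_t(z)\in\mathbb R^2$.
> 3. Set $p_t=w^0+\int_{\mathcal X}\langle w_t(z),K_{x_t}(z)\rangle\,dz$, predict, and compute $g_t$.
> 4. Send the two coordinates of $g_tK_{x_t}(z)$ to the learners at $z$. Subtract $g_t/\sqrt T$ from $w^0$.

## 5 Applications

**Three or more dimensions.** Our first theorem accounts for the profile and the dimension of the instances together. Taking $\mathcal Z=\mathcal X$ gives (1).

**Theorem 1.** *Let $\mathcal Z$ have dimension $m$, where $2<m\le d$. For both losses and every profile,*

$$V_T(\phi,\mathcal Z)\asymp\min\big\{T,\ \bar L\,T^{1-1/m}\big\}.$$

*Algorithm 1 attains the upper bound whenever $\bar L<\infty$. The lower bound holds for all $d\ge1$ and $0<m\le d$.*

In particular, $\|\phi\|_{d,1}=\infty$ forces linear regret in every dimension.

**The plane.** Here many scales contribute to the regret at once.

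**Theorem 2.** *Let $d=2$. For both losses and every profile,*

$$V_T(\phi)\lesssim\min\big\{T,\ \|\phi\|_{2,1}\sqrt T+\|\phi\|_2\sqrt{T\ln T}\big\},$$

*and Algorithm 2 attains this bound whenever $\|\phi\|_{2,1}<\infty$. The reverse inequality holds for all $T\ge\|\phi\|_2^4$.*

**The line.** Recall that $\omega(s)=\int_0^s\phi$, and let $\mathcal D_T^2=\int_{2^{-T}}^1\omega(s)^2\,ds/s$.

**Theorem 3.** *Let $d=1$. For absolute loss and every profile with $\omega(1)\le2$,*

$$\mathcal D_T\sqrt T\ \lesssim\ V_T(\phi)\ \lesssim\ \mathcal D_T\sqrt{T\log^*T}.$$

*For every $T$, some such profile attains the upper bound up to a constant.*

**Unknown profiles.** Algorithm 3, stated in Appendix A, receives only $T$ and a bound $L$ on the slopes.

**Theorem 4.** *Let $L\ge16$.*

*(a) Suppose the instances lie in a set of dimension $m>2$. For both losses, every profile $\phi$, and every $L$-Lipschitz $f\in\mathcal F_\phi$, Algorithm 3 satisfies*

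$$R_T(f)\lesssim\bar L\,T^{1-1/m}+\|\phi\|_{d,1}\sqrt{T\ln\ln L}.$$

*(b) Let $d\ge2$. For every algorithm there are a sequence in $\mathcal X$, a profile with $\|\phi\|_{d,1}\le3$, and an $L$-Lipschitz $f\in\mathcal F_\phi$ such that*

$$\mathbb ER_T(f)\gtrsim\begin{cases}\sqrt{T\min\{T,\ln\ln L\}}&\text{(absolute loss)}\\ \min\{T,\ln\ln L\}&\text{(square loss).}\end{cases}$$

Together with Theorem 1 for $\phi\equiv1$, this proves (4). Choosing $L=2^{2^T}$ shows that, without a cap on the slopes, adaptation forces linear regret for both losses.

## 6 Future work

Algorithm 2 is explicit, but we have not bounded the cost of approximating its integral. The upper bound in Theorem 3 is nonconstructive. Efficient versions of both would be useful. We have also left open the square loss on the line, the exact price of adaptation for square loss, and the planar regime $T<\|\phi\|_2^4$. Finally, Theorem 1 gives no matching upper bound for instance sets of dimension $m\le2$ inside a larger space.

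## A Omitted algorithm

> **Algorithm 3: Learning without the profile**
>
> *Input:* $T$ and $L$.
>
> Let $D=\lceil\log_2(LT)\rceil$. Consider the $M$ pairs $(k,\rho)$ with $0\le k\le D$ and $\rho\in\{1,2,4,\dots\}$, $\rho\le2\sqrt T$. Each pair has a table indexed by level-$k$ cubes, initially zero, and a copy of the learner in Lemma 2 with $\varepsilon=1/M$. In round $t$:
> 1. For each pair, read the table entry $q_t^{k,\rho}$ at $Q_k(x_t)$ and the learner's output $\beta_t^{k,\rho}$.
> 2. Set $p_t=\sum_{k,\rho}\beta_t^{k,\rho}q_t^{k,\rho}$, predict, and compute $g_t$.
> 3. For each pair, send $g_tq_t^{k,\rho}$ to its learner. Replace the table entry by the projection of $q_t^{k,\rho}-\rho g_t/\sqrt T$ onto $[-1,1]$.

Only visited entries are stored. A round takes $O(\log T\log(LT))$ arithmetic and table operations.

## B Learning with linear losses

We first recall two known guarantees.

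**Lemma 1 ([22]).** *Projected gradient descent with step $\eta$, started at $0$ in a closed convex set, satisfies*

$$\sum_t\langle c_t,w_t-u\rangle\le\frac{|u|^2}{2\eta}+\frac\eta2\sum_t|c_t|^2$$

*for every $u$ in the set.*

**Lemma 2 ([16]).** *For $c_1,\dots,c_T\in[-1,1]$, the Krichevsky–Trofimov coin-betting learner with initial wealth $\varepsilon$ satisfies*

$$\sum_tc_t(\beta_t-u)\le\varepsilon+|u|\sqrt{T\ln(1+24T^2u^2/\varepsilon^2)}\qquad\text{for all }u\in\mathbb R.$$

The next lemma supplies the local learners of Algorithm 2.

**Lemma 3.** *Fix $j$ and $a>0$. Suppose that $|c_t|\le\kappa_t$, that $\kappa_t>0$ is revealed before round $t$, and that $\sum_t\kappa_t^2\le4^j$. There is a scalar learner with*

$$\sum_tc_t(w_t-u)\le2^j\Big(a+|u|\ln_+\frac{4|u|}{a}\Big)\qquad\text{for all }u\in\mathbb R.$$

*Proof.* Let $G_t=\sum_{s\le t}c_s$ and $H_t=\sum_{s\le t}\kappa_s^2$, and put $\Phi(G,H)=2^ja\cosh(2^{-j}G)\exp(-4^{-j}H/2)$. The learner outputs

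$$w_t=\frac{\Phi(G_{t-1}-\kappa_t,H_t)-\Phi(G_{t-1}+\kappa_t,H_t)}{2\kappa_t}.$$

Convexity in $G$ and $\cosh x\le e^{x^2/2}$ give

$$\Phi(G_t,H_t)+c_tw_t\le\tfrac12\sum_\pm\Phi(G_{t-1}\pm\kappa_t,H_t)\le\Phi(G_{t-1},H_{t-1}).$$

Let $y=2^{-j}|\sum_tc_t|$. The final potential is at least $2^jae^y/4$, so the regret is at most $2^j(a+|u|y-ae^y/4)$. Maximizing over $y\ge0$ proves the claim. ∎

## C Proofs for nonparametric prediction

All our lower bounds use labels $y_t=(1+\epsilon_t)/2$, where the $\epsilon_t$ are independent uniform signs. We repeatedly use that a sum $W$ of $n$ such signs has $\mathbb E|W|=2\mathbb EW_+\ge\sqrt{n/2}$.

**Lemma 4.** *Let $x_t$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$, and let $f=\frac12+u:\mathcal X\to[0,1]$ depend on all the signs. Every algorithm satisfies*

$$\mathbb ER_T(f)=\mathbb E\sum_t\epsilon_tf(x_t)\quad\text{(absolute loss)},\qquad \mathbb ER_T(f)\ge\tfrac12\mathbb E\sum_t\big(\epsilon_tu(x_t)-u(x_t)^2\big)\quad\text{(square loss)}.$$

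*Proof.* For absolute loss, the learner's expected loss per round is $\frac12$, and the loss of $f$ is $\frac12-\epsilon_tu(x_t)$. For square loss, the former is at least $\frac18$ and the latter is $\frac18-\frac12\epsilon_tu(x_t)+\frac12u(x_t)^2$. ∎

These random sequences do not depend on the predictions, so the lemma bounds the minimax regret from below.

The next three lemmas are the main estimates for $d\ge3$, $d=2$, and $d=1$. Put $\theta_Q=f_Q-f_{\hat Q}$ and $\theta_{\mathcal X}=f_{\mathcal X}$. By continuity, $f(x)=\sum_{k\ge0}\theta_{Q_k(x)}$. Let $\theta^k$ be the vector of coefficients of the level-$k$ cubes visited by the instances.

**Lemma 5.** *If $f\in\mathcal F_\phi$ and the instances lie in a set of dimension $m>2$, then $\|\theta^k\|_2\lesssim B_k(N_k)$ and $\|\theta^k\|_\infty\lesssim B_k(1)$. Moreover,*

$$\sum_{k\ge0}B_k(N_k)\lesssim\bar L\,T^{1/2-1/m},\qquad\sum_{k\ge0}B_k(1)\lesssim\|\phi\|_{d,1}.$$

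*Proof.* At the root, $|\theta_{\mathcal X}|\le1\le B_0(1)$. For $k\ge1$, Poincaré's inequality gives $\theta_Q^2\lesssim2^{k(d-2)}\int_{\hat Q}|\nabla f|^2$. At most $CN_k$ cubes of level $k$ are visited, and each parent is counted at most $2^d$ times. The first two claims follow from (5) and the concavity of $s\mapsto\int_0^s\phi^2$.

Let $\psi(s)=s^{1/d-1/2}(\int_0^s\phi^2)^{1/2}$, so that $B_k(N)=N^{1/2-1/d}\psi(N2^{-kd})$. Fix $\sigma\in(0,1]$ and put $\sigma_j=\sigma2^{-jd}$. We have $(\int_0^{\sigma_j}\phi^2)^{1/2}\le\sum_{i\ge j}\phi(\sigma_{i+1})\sqrt{\sigma_i}$. Since $d>2$, exchanging sums gives

$$\sum_{j\ge0}\psi(\sigma_j)\le\sum_{i\ge0}\phi(\sigma_{i+1})\sqrt{\sigma_i}\sum_{j\le i}\sigma_j^{1/d-1/2}\lesssim\sum_{i\ge0}\phi(\sigma_{i+1})\sigma_i^{1/d}\lesssim\sigma^{1/d}\int_0^1\phi(\sigma r^d)\,dr. \tag{8}$$

The choice $\sigma=1$ bounds $\sum_kB_k(1)$.

Now let $\sigma=T^{1-d/m}$, and let $k^*$ be the least integer with $2^{k^*m}\ge T$. Then $2^{-d}\sigma<T2^{-k^*d}\le\sigma$, and (8) yields

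$$\sum_{k\ge k^*}B_k(N_k)\lesssim T^{1/2-1/d}\sigma^{1/d}\bar L=\bar L\,T^{1/2-1/m}.$$

For $k<k^*$, the number $s=N_k2^{-kd}$ is at least $\sigma$. Monotonicity and (8) give $s^{-1}\int_0^s\phi^2\le\sigma^{-1}\int_0^\sigma\phi^2\lesssim\bar L^2$. Hence $B_k(N_k)\lesssim\bar L\,2^{k(m/2-1)}$. Since $m>2$, these terms also sum to $O(\bar L\,T^{1/2-1/m})$. ∎

**Lemma 6.** *For any $T$ instances in $[0,1]^2$, let $A_j=\operatorname{vol}\{z\in\mathcal X:S_T(z)>2^{j-1}\}$. For all nonnegative numbers $e_j$,*

$$\sum_{j\ge0}e_j4^jA_j\lesssim T\sum_je_j+T\ln T\,\sup_je_j.$$

*Proof.* It suffices to find nonnegative $U,Y$ such that $S_T^2\le U+Y$ almost everywhere on $\mathcal X$ and

$$\operatorname{vol}\{U>\lambda\}\lesssim T/\lambda\quad\text{for all }\lambda>0,\qquad\int Y\lesssim T\ln T. \tag{9}$$

Indeed, we then have $4^jA_j\le CT+4^j\operatorname{vol}\{Y>4^j/8\}$, and the last terms sum to $O(\int Y)$.

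Consider the three dyadic trees with roots $[-\alpha,2-\alpha)^2$, where $\alpha\in\{0,\frac13,\frac23\}$. At any side length $h\le1$, parallel grid lines of different trees are at least $h/3$ apart. If $|z-x|<h/3$, each coordinate therefore separates $z$ from $x$ in at most one tree, and some tree puts them in one square. Using a root when $|z-x|\ge\frac13$, we obtain

$$S_T(z)^2\le36\sum_{\text{trees}}\ \sum_{Q\ni z}\rho_Q,\qquad\rho_Q=\frac{n_Q}{\operatorname{vol}Q},$$

where $n_Q$ counts the instances in $Q$. It remains to find a decomposition as in (9) for one tree.

For $z\in Q$ let $M_Q(z)=\max_{z\in P\subseteq Q}\rho_P$. The maximal squares with $\rho_P>\lambda$ are disjoint, so

$$\operatorname{vol}\{z\in Q:M_Q(z)>\lambda\}\le\min\{\operatorname{vol}Q,\ n_Q/\lambda\}. \tag{10}$$

Call a non-root square *light* if $n_Q\le n_{\hat Q}/2$. Every other non-root square has $\rho_Q>2\rho_{\hat Q}$.

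Fix a point $z$ that is not an instance. Let $P_1\supset\dots\supset P_n$ be the occupied squares on its path whose successor on the path is light. The last occupied square is $P_n$. Densities grow geometrically between light steps, so $\sum_{Q\ni z}\rho_Q\le2\sum_i\rho_{P_i}$. Repeated use of $a+b=\max\{a,b\}+\min\{a,b\}$ gives

$$\sum_i\rho_{P_i}=\max_i\rho_{P_i}+\sum_{i<n}\min\Big\{\rho_{P_i},\max_{i'>i}\rho_{P_{i'}}\Big\}\le M_{\rm root}(z)+\sum_{\text{light }Q\ni z}\min\{\rho_{\hat Q},M_Q(z)\}.$$

By (10), the first term satisfies the condition on $U$. Unoccupied squares contribute nothing to the second. For an occupied light square, integrating (10) over $0<\lambda<\rho_{\hat Q}$ gives

$$\int_Q\min\{\rho_{\hat Q},M_Q\}\le n_Q\Big(1+\ln\frac{n_{\hat Q}}{n_Q}\Big)\le2n_Q\log_2\frac{n_{\hat Q}}{n_Q}.$$

The logarithms telescope along the path of each instance. The sum over $Q$ is thus at most $2T\log_2T$, which proves (9). ∎

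On the line, put $s_k=2^{-2^k}$ and $D=\lfloor\log_2T\rfloor$.

**Lemma 7.** *Let $x_t\in[0,1]$ depend only on earlier signs. Define*

$$G(z)=\sum_t\epsilon_t\mathbf 1\{z\le x_t\},\qquad M_k=\max_{z\in s_k\mathbb Z\cap[0,1]}|G(z)|.$$

*Then $\sum_{k=1}^D2^{-k}\,\mathbb EM_k^2\lesssim T\log^*T$.*

*Proof.* We use two standard bounds for $N\ge2$ martingales $X_i=\sum_t\epsilon_t\xi_{t,i}$ with predictable $\xi_{t,i}\in\{0,1\}$.

- **(A)** If $\sum_t\xi_{t,i}\le n$ surely for every $i$, then $\mathbb E\max_iX_i^2\lesssim n\ln N$. This holds because $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2n/2}$.
- **(B)** In general, $\mathbb E\max_iX_i^2\lesssim\ln N\cdot\mathbb E\sum_t\max_i\xi_{t,i}$. This follows from $\mathbb E\|X\|_p^2\le(p-1)\sum_t\mathbb E\|\xi_t\|_p^2$ with $p=2+\ln N$.

Partition $\{1,\dots,D\}$ greedily into intervals $I=\{a,\dots,b\}$ with $|I|\le2^{a/2}$. There are $O(\log^*T)$ of them. We show that each contributes $O(T)$.

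Fix $I$. For $j\in I$, a *$j$-cell* is an interval $[is_j,(i+1)s_j)$ with $i$ an integer. Give each cell the capacity $\lceil T2^{-a}\rceil\le2T2^{-a}$. Assign round $t$ to the coarsest cell that contains $x_t$ and is not yet full. If there is none, leave the round unassigned. This rule is predictable, and at most $2^a$ cells ever become full. Let $T_j$ count the rounds assigned to $j$-cells, so that $\sum_jT_j\le T$.

For $k\in I$ and $z\in s_k\mathbb Z\cap[0,1]$, split the rounds in $G(z)$ into three groups.

1. *Rounds not assigned to any level $j\le k$.* These lie in full $k$-cells, on each of which $\mathbf 1\{z\le\cdot\}$ is constant. Let $W_Q$ be the sum of their signs in the $k$-cell $Q$. Uniformly in $z$, they contribute at most $(2^a\sum_QW_Q^2)^{1/2}$ in absolute value, and $\mathbb E\sum_QW_Q^2\le T$.
2. *Rounds assigned to a cell of level $j\le k$ that contains $z$.* There are at most $2|I|T2^{-a}$ of them. We apply (A) with $\ln N\lesssim2^k$.
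3. *The other rounds assigned to a level $j\le k$.* For fixed $j$, their contribution depends only on the $j$-cell of $z$. We apply (B) with $\ln N\lesssim2^j$.

Adding the three bounds gives

$$\sqrt{2^{-k}\mathbb EM_k^2}\lesssim\sqrt{2^{a-k}T}+\sqrt{|I|T2^{-a}}+\sum_{j=a}^k2^{(j-k)/2}\sqrt{\mathbb ET_j}.$$

Each term has Euclidean norm $O(\sqrt T)$ over $k\in I$. For the first this is a geometric sum, for the second it uses $|I|^2\le2^a$, and for the third it is Young's convolution inequality. ∎

### C.1 Proof of Theorem 1

**Upper bound.** The regret never exceeds $T$, so assume $\bar L<\infty$. Apply Lemma 1 to each level, with step $\eta_k=B_k(N_k)/\sqrt T$. By (6) and Lemma 5,

$$R_T(f)\le\sum_{k\le D}\Big(\frac{\|\theta^k\|_2^2}{2\eta_k}+\frac{\eta_kT}2\Big)+T\sum_{k>D}\|\theta^k\|_\infty\lesssim\sqrt T\sum_kB_k(N_k)+1\lesssim\bar L\,T^{1-1/m}.$$

**Lower bound.** By truncation and monotone convergence we may assume that $\phi$ is bounded. Choose $x_1,\dots,x_T\in\mathcal Z$ at mutual distance at least $2\delta$, where $\delta=cT^{-1/m}$ and $c\le\frac12$. Define

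$$h(r)=\min\Big\{\tfrac12,\ \int_{\min\{r,\delta\}}^\delta\phi\big(T(2q)^d\big)\,dq\Big\},\qquad u(x)=\sum_t\epsilon_th(|x-x_t|).$$

The cones have disjoint interiors. If $|\nabla u(z)|>\phi(s)$, then $z$ is at a distance $r$ from some $x_t$ with $T(2r)^d<s$. Such points have total volume at most $s$. Hence $\frac12+u\in\mathcal F_\phi$.

Since $T(2\delta)^d\le T^{1-d/m}$, we have $\min\{\frac12,\delta\bar L\}\le h(0)\le\frac12$. Lemma 4 gives expected regret at least $Th(0)/4$ for both losses. ∎

### C.2 Proof of Theorem 2

**Upper bound.** Assume $\|\phi\|_{2,1}<\infty$, and write $\Gamma=\|b\|_1\sqrt T+\|b\|_2\sqrt{T\ln T}$. Put

$$e_j=2^{-j}a_j=\sup_kL_k2^{-j_k}2^{-|j-j_k|}.$$

Since $L_k2^{-j_k}\le b_k/(\gamma_k\sqrt T)$, we have $\sum_je_j\le3\|b\|_1/\sqrt T$ and $\sup_je_j\le\|b\|_2/\sqrt{T\ln T}$. Lemma 6 gives

$$\sum_j2^ja_jA_j\lesssim\Gamma. \tag{11}$$

Within epoch $j$ we have $\sum_t\kappa_t^2\le4^j$, so Lemma 3 applies. Also $\sum_t\kappa_t\le2^j\sqrt T$, so each scalar output satisfies $|w_t|\kappa_t\le2^ja_je^{\sqrt T}$. By (11), the integrals in Algorithm 2 converge absolutely.

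Let $\Omega_1=\{|\nabla f|\le L_1\}$ and $\Omega_k=\{L_{k-1}<|\nabla f|\le L_k\}$ for $k\ge2$. These sets cover $\mathcal X$ up to a null set, and $\operatorname{vol}\Omega_k\le4^{1-k}$.

Fix $z\in\Omega_k$ and let $u$ be a coordinate of $\nabla f(z)$. The definition of $a_j$ implies

$$|u|\ln_+\frac{4|u|}{a_j}\le\begin{cases}2a_j&j\ge j_k,\\2L_k(1+j_k-j)&j<j_k.\end{cases}$$

Summing Lemma 3 over epochs, the regret of this coordinate's learner against $u$ is at most

$$3\sum_j2^ja_j\mathbf 1\{S_T(z)>2^{j-1}\}+6L_k2^{j_k}.$$

The regret of $w^0$ against $f_{\mathcal X}$ is at most $\sqrt T$ by Lemma 1. Substitute (7) into (6) and integrate the local bounds to get

$$R_T(f)\lesssim\sqrt T+\sum_j2^ja_jA_j+\sum_k4^{-k}L_k2^{j_k}\lesssim\Gamma+\sqrt T\sum_kb_k\gamma_k\lesssim\Gamma.$$

**Lower bound.** The *$J$-children* of a square are obtained by cutting it into $4^J$ equal squares and shrinking each by a factor $2$ about its center. We allow $J=0$. The following consequence of [14] is proved in Appendix D.

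**Lemma 8.** *Let $J\ge1$. Let $\mathcal U_J$ be the set of 1-Lipschitz functions on $[0,1]^2$ that vanish on the boundary and are constant on each $J$-child. Then*

$$\mathbb E\max_{u\in\mathcal U_J}\sum_p\epsilon_pu(p)\gtrsim2^J\sqrt J,$$

*where $p$ ranges over the centers of the children.*

Let $B=\|b\|_2\lesssim T^{1/4}$ and $J=\lfloor\frac14\log_4T\rfloor$. If $T$ is below an absolute constant, or if $\|b\|_1\ge B\sqrt J/2$, the lower bound of Theorem 1 with $m=d=2$ suffices. Otherwise it is enough to show $V_T(\phi)\gtrsim B\sqrt{TJ}$.

Set $J_0=3J$ and $J_k=\lfloor Jb_k^2/B^2\rfloor$ for $k\ge1$. Then

$$\sum_{k\ge1}J_k\le J,\qquad\sum_{k\ge1}b_k\sqrt{J_k}\ge B\sqrt J-\|b\|_1\ge\tfrac12B\sqrt J. \tag{12}$$

Generation $0$ is $\mathcal X$, and generation $k+1$ consists of the $J_k$-children of the squares in generation $k$. Thus generation $k$ has $n_k=4^{J_0+\dots+J_{k-1}}$ squares, of side $2^{-k}/\sqrt{n_k}$ and total area $4^{-k}$. Stop after the last subdivision with $J_k\ge1$. Distribute $T'=4^{4J}\in[T/256,T]$ instances equally among the centers of the final squares, and put the rest at the origin.

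For each $k\ge1$ with $J_k\ge1$ we define a function $u_k$. In each generation-$k$ square, it is the rescaled member of $\mathcal U_{J_k}$, with Lipschitz constant $L_k$, that maximizes the sum of $\epsilon_tu_k(x_t)$ over that square. Elsewhere it is zero.

The sums of signs in different children are independent and symmetric, with mean absolute value at least $\sqrt{T'/(2n_{k+1})}$. Jensen's inequality over their magnitudes and Lemma 8 give

$$\mathbb E\sum_t\epsilon_tu_k(x_t)\gtrsim n_k\cdot\frac{L_k2^{-k}}{\sqrt{n_k}}\cdot\sqrt{\frac{T}{n_{k+1}}}\cdot2^{J_k}\sqrt{J_k}=b_k\sqrt{TJ_k}.$$

Let $u=\sum_ku_k$. By (12), $\mathbb E\sum_t\epsilon_tu(x_t)\gtrsim B\sqrt{TJ}$.

Up to null sets, $\nabla u_k$ vanishes outside generation $k$ and on generation $k+1$. The gradients therefore have disjoint supports. A point with $|\nabla u|>\phi(s)$ lies in a generation $k$ with $4^{-k}<s$. As the generations are nested, such points have area at most $s$.

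Finally, $|u_k|\le b_k/\sqrt{n_k}$, and $n_k$ at least quadruples after each generation that we use. Hence $|u|\le2B8^{-J}\lesssim BT^{-3/8}$. For $T$ above an absolute constant this is at most $\frac12$, so $\frac12+u\in\mathcal F_\phi$. Moreover,

$$\sum_tu(x_t)^2\lesssim B^2T^{1/4}\lesssim B\sqrt T,$$

which for such $T$ is at most half of the expected linear term. Lemma 4 completes the proof for both losses. ∎

### C.3 Proof of Theorem 3

Use $s_k$ and $D$ as in Lemma 7, and let $\omega_k=\omega(s_k)$. Splitting the integral at the points $s_k$, and using $\frac12\le\omega_0\le\omega(1)\le2$, gives

$$\mathcal D_T^2\asymp\sum_{k=0}^D2^k\omega_k^2\gtrsim1. \tag{13}$$

**Upper bound.** For convex 1-Lipschitz losses, the minimax regret is at most twice the sequential Rademacher complexity [23]. That is,

$$V_T(\phi)\le2\sup\mathbb E\sup_{f\in\mathcal F_\phi}\sum_t\epsilon_tf(x_t),$$

where the outer supremum is over instances that depend only on earlier signs. With $G$ as in Lemma 7,

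$$\sum_t\epsilon_tf(x_t)=f(0)\sum_t\epsilon_t+\int_0^1f'G.$$

The first term, together with the part of the integral where $|f'|\le\phi(s_1)\le8$, contributes $O(\sqrt T)$. By (5), the part where $|f'|>\phi(s_D)$ contributes at most $T\omega_D\lesssim\mathcal D_T\sqrt T$.

For $1\le k<D$, let $h_k=f'\mathbf 1\{\phi(s_k)<|f'|\le\phi(s_{k+1})\}$. Then $\|h_k\|_1\le\omega_k$. Since $s_{k+1}\phi(s_{k+1})\le\omega_k$, we also have $\|h_k\|_2^2\le\omega_k^2/s_{k+1}$.

Let $\widetilde G_k(z)$ be the value of $G$ at $z$ rounded down to $s_{k+1}\mathbb Z$. Orthogonality of martingale differences gives $\mathbb E\|G-\widetilde G_k\|_2^2\le Ts_{k+1}$. Uniformly in $f$,

$$\int h_kG\le\omega_kM_{k+1}+\omega_ks_{k+1}^{-1/2}\|G-\widetilde G_k\|_2.$$

These parts therefore contribute at most $\sum_{k=1}^{D-1}\omega_k(\mathbb EM_{k+1}+\sqrt T)$. By Cauchy–Schwarz, (13), and Lemma 7, this is $O(\mathcal D_T\sqrt{T\log^*T})$.

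**A single search.** From now on, decrease $s_{D+1}$ if necessary so that $\omega(s_{D+1})\le\omega_D/2$. Put $v_k=\omega(s_k)-\omega(s_{k+1})$ and $n_k=2^{k-3}$.

For $3\le k\le D$, a *level-$k$ search with block length $\tau$* takes place in a host interval of length $s_{k-1}$. Start with $I$ equal to the left half of the host, and repeat the following $n_k$ times. Play $\tau$ rounds in the middle third of $I$. If their signs have positive sum, replace $I$ by its left third, and otherwise by its right third. All intervals that occur have length at least $s_{k-1}3^{-n_k}/2\ge s_k$.

Define a bump $u_k$ that rises from $0$ to $v_k/2$ inside the final $I$, stays constant, and returns to $0$ in the right half of the host. Each of its two ramps has width $(s_k-s_{k+1})/2$, with slope $\pm\phi(s_{k+1}+2r)$ at offset $r$. The bump equals $v_k/2$ on blocks with positive sum and $0$ on the other blocks. Over the rounds of the search,

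$$\mathbb E\sum_t\epsilon_tu_k(x_t)\gtrsim v_kn_k\sqrt\tau. \tag{14}$$

The absolute slopes of the two ramps have the same distribution as $\phi$ on $(s_{k+1},s_k]$. If each level is used at most once and all ramps are disjoint, then $f=\sum_ku_k$ obeys the profile. It also satisfies $0\le f\le\omega(1)/2\le1$, so $f\in\mathcal F_\phi$. Rounds played after all searches have ended contribute zero in expectation.

**Lower bound.** Let $\Sigma=\sum_{k=3}^D2^kv_k^2$. Since $\omega_k\le2\sum_{j=k}^Dv_j$, Young's inequality and (13) give $\mathcal D_T^2\lesssim1+\Sigma$. The constant functions $0$ and $1$ already force regret $c\sqrt T$, so assume $\Sigma>0$.

Run the searches one after another in disjoint hosts, with block lengths $\tau_k=\lfloor8Tv_k^2/\Sigma\rfloor$. The hosts fit in $[0,1]$, and $\sum_kn_k\tau_k\le T$. Since $\sum_{k\le D}2^k\le2T$, the levels with $\tau_k=0$ account for at most a quarter of $\Sigma$. By (14), every other level gains at least $c2^kv_k^2\sqrt{T/\Sigma}$. Lemma 4 gives $V_T(\phi)\gtrsim\sqrt{T\Sigma}$.

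**Tightness of the upper bound.** Build a rooted tree with $g$ generations, numbering its nodes $3,4,\dots,k_g$ in breadth-first order. Node $k$ has $n_k$ children unless it is in the last generation. Give the root weight $1$, and divide the weight $\pi_k$ of each node equally among its children. Each generation has total weight $1$.

We have $k_{g+1}\le2^{k_g}$. For large $T$ we can therefore choose $g\gtrsim\log^*T$ with $2^{k_g^2}\le T$. Bounded $T$ is covered by the preceding lower bound. Let $T'\in[T/2,T]$ be a multiple of $2^{k_g^2}$, so that all $\tau_k=\pi_kT'/n_k$ are integers. Define

$$\alpha_k=\sqrt{2^{-k}\pi_k},\qquad\phi=1+\sum_{k=3}^{k_g}\frac{\alpha_k}{2s_k}\mathbf 1_{(0,s_k]}.$$

Then $\omega(1)\le2$, $v_k\ge\alpha_k/4$, and $\omega_j\le2\sqrt{s_j}+\sum_{k\ge j}\alpha_k$. Young's inequality gives $\mathcal D_T^2\lesssim1+\sum_k\pi_k=1+g$.

Let node $k$ run a level-$k$ search with block length $\tau_k$. For an internal node, each block is the entire search of one child, hosted in the current middle third. The child's search fits there and lasts exactly $\tau_k$ rounds.

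A node's ramps avoid all the middle thirds it uses, so all ramps are disjoint. Its bump vanishes on the instances of the other branches. By (14), node $k$ gains at least $c\pi_k\sqrt T$. Hence

$$V_T(\phi)\gtrsim g\sqrt T\gtrsim\mathcal D_T\sqrt{T\log^*T}.\qquad∎$$

### C.4 Proof of Theorem 4

**Part (a).** Truncating the dyadic expansion at the depth $D$ of Algorithm 3 costs at most $T\sqrt d\,L2^{-D}\le\sqrt d$ in (6).

Fix $k\le D$ with $u_k=\|\theta^k\|_\infty>0$, and note that $u_k\le1$. At most $T$ cubes are visited, so $\|\theta^k\|_2/u_k\in[1,\sqrt T]$. Choose $\rho$ between this ratio and twice this ratio. For the pair $(k,\rho)$,

$$\sum_tg_t\big(\beta_tq_t-\theta_{Q_k(x_t)}\big)=\sum_tg_tq_t(\beta_t-u_k)+u_k\sum_tg_t\Big(q_t-\frac{\theta_{Q_k(x_t)}}{u_k}\Big).$$

By Lemmas 2 and 1, this is at most

$$\frac1M+Cu_k\sqrt{T\ln(TM)}+2\|\theta^k\|_2\sqrt T.$$

Compare every remaining pair with zero, at a cost of $1/M$ each. Lemma 5 then gives

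$$R_T(f)\lesssim\bar L\,T^{1-1/m}+\|\phi\|_{d,1}\sqrt{T\ln(TM)}.$$

To conclude, note that $\ln(TM)\lesssim\ln T+\ln\ln L$, that $\|\phi\|_{d,1}\le\bar L$, and that $\sqrt{T\ln T}\lesssim T^{1-1/m}$ because $m>2$.

**Part (b).** Let $n=\min\{T,\lfloor\log_2\log_2L\rfloor\}$. For $1\le j\le2^n$ define $f_j(x)=\operatorname{clip}(2-2^j|x|)$. This function is $L$-Lipschitz, and its gradient is supported in $[0,2^{1-j}]^d$. It is admissible for the profile that equals $2^j$ for $s<2^{(1-j)d}$ and $1$ otherwise. That profile has $\|\phi\|_{d,1}\le3$.

At the point $(2^{-i},0,\dots,0)$ we have $f_j=\mathbf 1\{j\le i\}$. We can therefore run a binary search over $j$ with $n$ queries.

For absolute loss, repeat each query $\lfloor T/n\rfloor$ times with random labels, and keep the half of the candidates that agrees with the majority. By Lemma 4, the surviving function forces expected regret at least $cn\sqrt{\lfloor T/n\rfloor}\gtrsim\sqrt{nT}$.

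For square loss, ask each query once and keep the half that agrees with its random label. Afterwards repeat the last example. The surviving function has zero loss, while the learner's expected loss is at least $n/8$. ∎

## D Additional proofs

**Proof of Lemma 8.** For a finite multiset $A\subset[0,1]^2$, let

$$\mathfrak R(A)=\mathbb E\sup_h\sum_{x\in A}\epsilon_xh(x),$$

where $h:[0,1]^2\to[-1,1]$ is 1-Lipschitz. This quantity is monotone and subadditive in $A$. Moving the points by a total distance $\Delta$ changes it by at most $\Delta$. Lemma 4 and the upper bound of Theorem 2 with $\phi\equiv1$ give $\mathfrak R(A)\lesssim\sqrt{|A|\ln(2+|A|)}$.

The theorem of [14] states that two independent uniform samples of $N$ points in the unit square have expected minimum matching cost of order $\sqrt{N\ln N}$. Let $A$ be a uniform sample of size $N$ from $[\frac14,\frac34]^2$. Scaling, Kantorovich duality, and symmetrization give $\mathbb E\mathfrak R(A)\ge c\sqrt{N\ln N}$.

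Take $J\ge2$ and $N=\lfloor\delta4^J\rfloor$, with $\delta\le1$ to be chosen. Move each sample point to the center of its grid square. The total displacement is at most $N2^{-J}\le\sqrt N$. In expectation, at most $4\delta N$ points land on a center that is already occupied. Bounding these separately, we find that the set $P$ of centers in $[\frac14,\frac34]^2$ satisfies

$$\mathfrak R(P)\ge c\sqrt{N\ln N}-C\sqrt{\delta N\ln(2+N)}-\sqrt N.$$

For a small absolute $\delta$ and all large $J$, this is at least $c'2^J\sqrt J$.

Multiply each $h$ by a 4-Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $[\frac14,\frac34]^2$ and $0$ on the boundary. The product is 5-Lipschitz. We choose $h$ using only the signs on $P$, so the other centers contribute zero in expectation.

Give each child the value of the product at its center, and give the boundary the value $0$. In the supremum norm, the distance between two children is at least half the distance between their centers. The same holds for distances to the boundary. The resulting function is therefore 15-Lipschitz. Extending it to the square by McShane's theorem and dividing by $15$ gives a member of $\mathcal U_J$.

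For bounded $J$, assign the value $\epsilon_p2^{-J-2}$ to the child centered at $p$ and extend in the same way. This yields $2^{J-2}\gtrsim2^J\sqrt J$. ∎
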